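# Completeness and Complexity for Common Inductive Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose several scientists gather evidence privately, and each may retract a conclusion only so many times. Which principles govern what they can come to know together? Namachivayam 2026 gave a topological semantics for this situation, proposed a proof system, and conjectured that it is complete, perhaps after further axioms or rules are added. We settle this question for finitely many agents with finite switching tolerances. The proposed system is incomplete, and one of its axioms is unsound. With two or more agents, no finite set of schematic axioms and rules in the original language is sound and complete for the class of all frames. Once we add a modality for individual pieces of evidence, however, finitely many schemas are sound and complete for each assignment of tolerances. Moreover, only tolerances up to a doubly exponential bound matter to a given formula, and this yields a complete calculus for the class of all frames. With two or more agents, doubly exponential growth is unavoidable and validity is coNEXPTIME-complete. We end with an application to inductive coordinated attack.

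## 1 Introduction

Lewis 1969 traces common knowledge to a state of affairs which everyone has reason to believe, and which indicates to everyone that this is so. What it indicates depends on the agents' inductive standards. Namachivayam 2026 makes those standards precise using the learning theory of Kelly 1996. Each agent $i$ has an information basis and a *switching tolerance* $n_i$, which limits how often $i$ may change their mind. The resulting language $\mathcal L$ speaks of reasons, indication, witnesses and common inductive knowledge.

That paper states a soundness theorem and conjectures completeness. It identifies the non-normal modality 'has inductive reason to believe' as the obstacle, and suggests starting with a normal fragment. We treat the whole language.

Throughout, $N$ is a fixed finite set of agents and tolerances are natural numbers. We call $\vec n=(n_i)_{i\in N}$ a *profile*. The language $\mathcal L^+$ adds one evidence modality per agent to $\mathcal L$.

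**Main Theorem:**

1. For every profile $\vec n$, a system $\mathsf H_{\vec n}$ with finitely many schemas derives exactly the $\mathcal L^+$-formulas valid on the frames with that profile.
2. There is a constant $c$ such that an $\mathcal L^+$-formula $\varphi$ is valid on all frames iff it is derivable in $\mathsf H_{\vec n}$ for every profile with entries at most $2^{2^{c|\varphi|^2}}$.
3. If $|N|\ge2$, no finite Hilbert system in $\mathcal L$ derives exactly the $\mathcal L$-formulas valid on all frames.
4. If $|N|\ge2$, validity on all frames is coNEXPTIME-complete for both languages. Some invalid $\mathcal L$-formulas of length polynomial in $\ell$ can be refuted only with a tolerance of $2^{\Omega(2^\ell)}$.

We also correct the earlier soundness theorem, since one direction of its axiom $\mathbf{Ax}_{\mathsf R}$ fails.

The closest positive result we know is that of Diéguez & Fernández-Duque 2026, who prove decidability for a dynamic logic of several topological closure operators. Their logic expresses common knowledge, but its operators are normal and it has no tolerances. Our evidence modality is borrowed from instantial neighbourhood logic (van Benthem et al. 2017), in a two-sorted form like that of Wang & Yu 2024. The idea of evaluating statements at pieces of evidence goes back to Moss & Parikh 1992. Other borrowed techniques are credited where they are used.

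## 2 Pre-Theory

Whether an agent has reason to believe something depends on what individual pieces of evidence look like. The language $\mathcal L$ describes these only indirectly. If we can say 'some true evidence is of such-and-such a kind,' then reasons become definable as soon as the tolerance is known. This leads to part 1.

When the tolerance is not known, a second difficulty appears. An agent has the same tolerance at every world, and a formula can reveal arithmetical facts about it, such as its remainder modulo $m$. Distant parts of a model must agree about all such facts. No finite list of schemas can enforce that much agreement, and checking it is hard. This leads to parts 3 and 4. On the other hand, the constraints that one formula places on a tolerance turn out to be linear. They therefore have a solution of bounded size whenever they have any solution, which gives part 2.

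## 3 Topology & Learning

An *information basis* on $\Omega\neq\varnothing$ is a topological basis $\mathcal E$ of non-empty sets, called *pieces of evidence*. A set is *$k$-open* if it has the form $O_0\setminus(O_1\setminus(\cdots O_{k-1}))$ for descending open sets $O_j$. It is *$k$-closed* if its complement is $k$-open. Only $\varnothing$ is $0$-open, and nothing is $(-1)$-open.

For an agent with tolerance $n$, we write $\mathrm{Yes}(W|E)$ if, for some $0\le k\le n$, the set $W\cap E$ is $k$-closed but not $(k-1)$-open in the subspace $E$.

Put $D_0(W)=\Omega$ and $D_{k+1}(W)=W\cap\mathrm{cl}\,D_k(\Omega\setminus W)$. The first assertion below is Hausdorff's classical description of the difference hierarchy.

**Lemma 3.0:** For open $U$, the set $W\cap U$ is $k$-open in $U$ iff $U$ misses $D_{k+1}(W)$. Hence $\mathrm{Yes}(W|E)$ holds iff, for some $k\le n$, $E$ misses $D_{k+1}(\Omega\setminus W)$ and meets $D_k(W)$.

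$\underline{\text{Proof}}$

We induct on $k$. The case $k=0$ holds because $D_1(W)=W$. Next, $W\cap U$ is $(k+1)$-open in $U$ iff there is an open $O$ with $W\cap U\subseteq O\subseteq U$ such that $O\setminus W$ is $k$-open in $O$. By induction, this holds iff some such $O$ misses $D_{k+1}(\Omega\setminus W)$. That happens exactly when $W\cap U$ misses the closure of $D_{k+1}(\Omega\setminus W)$. $\square$

Now suppose $\Omega$ is finite. Write $x\le y$ if all evidence containing $x$ contains $y$. The open sets are the upward closed sets, and ${\uparrow}x=\{y:x\le y\}$ is the smallest piece of evidence containing $x$. We use the following terms.

- A *cluster* is a class of mutually $\le$-related points. A set $W$ *splits* a cluster if it contains some but not all of its points.
- A *chain* is a sequence $x_0\le\dots\le x_k$, with repetitions allowed. It *switches* $W$ at each step which enters or leaves $W$, and it *alternates* if it switches at every step.
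- The *rank* $r_W(x)\in\mathbb N\cup\{\infty\}$ is the supremum of the number of switches along chains from $x$. It is infinite iff $W$ splits a cluster in ${\uparrow}x$.
- $\mathrm{in}(W,E)$ and $\mathrm{out}(W,E)$ are the suprema of the number of points in alternating chains in $E$ which begin inside and outside $W$ respectively. The supremum of no chains is $0$.

**Lemma 3.1:** Let $\Omega$ be finite.

1. $\mathrm{Yes}(W|E)$ iff $\mathrm{out}(W,E)\le\min(n,\mathrm{in}(W,E))$.
2. Put $r=r_W(x)$. For $E={\uparrow}x$, the pair $(\mathrm{in},\mathrm{out})$ is $(r+1,r)$ if $x\in W$, and $(r,r+1)$ otherwise. Hence $\mathrm{Yes}(W|{\uparrow}x)$ iff $x\in W$ and $r\le n$.
3. If $x\in W\cap E$ and $\mathrm{Yes}(W|E)$, then $r_W(x)\le n$.
4. If several pieces of evidence agree on whether $\mathrm{Yes}(W|\cdot)$ holds, their union agrees with them.

$\underline{\text{Proof}}$

For $k\ge1$, $D_k(W)$ consists of the points of $W$ which begin an alternating chain with $k$ points. So Lemma 3.0 asks for some $k\le n$ with $\mathrm{out}\le k\le\mathrm{in}$, which proves 1. For 2, prefix $x$ to a chain in ${\uparrow}x$ and count switches. For 3, note that $r_W(x)=\mathrm{out}(W,{\uparrow}x)\le\mathrm{out}(W,E)$. Finally, both $\mathrm{in}$ and $\mathrm{out}$ of a union of open sets are the maxima over its members. Taking maxima preserves the inequality in 1 and also its strict reverse. $\square$

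## 4 Semantics

A *frame* is $(\Omega,(\mathcal E_i,n_i)_{i\in N})$, where $\mathcal E_i$ is an information basis generating a topology $\mathcal T_i$. Namachivayam's operators are:

$$\begin{aligned}
\mathbf R_i(W)&=\textstyle\bigcup\{E\in\mathcal E_i:\mathrm{Yes}_i(W|E)\},\\
\mathbf I_{i@W}(P)&=\{w: W\cap E\subseteq P\text{ whenever }w\in E\in\mathcal E_i\text{ and }\mathrm{Yes}_i(W|E)\},\\
\mathbf B_{i@W}(P)&=\mathbf R_i(W)\cap\mathbf I_{i@W}(P),\\
\mathbf S_i(P)&=\textstyle\bigcup_W\big(W\cap\mathbf B_{i@W}(P)\big),\\
\mathbf G_W(P)&=\textstyle\bigcap_{k\ge1}\mathbf E_W^k(P),\quad\text{where }\mathbf E_W(X)=\bigcap_i\mathbf B_{i@W}(X).
\end{aligned}$$

Finally, $\mathbf C(P)$ is the greatest fixed point of $X\mapsto P\cap\bigcap_i\mathbf S_i(X)$.

We use two facts from that paper (its Lemmas 4.1, 4.4 and 4.5 and its Theorem 4.5). Neither depends on $\mathbf{Ax}_{\mathsf R}$.

- $\mathbf S_i$ is the interior operator of a topology $\mathcal T_{\mathbf S_i}$. This topology is $\mathcal T_i$ if $n_i=0$. If $n_i>0$, it has the $2$-open sets as a basis, so it is the Skula topology of $\mathcal T_i$.
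- $\mathbf C$ is the interior operator of $\bigcap_i\mathcal T_{\mathbf S_i}$.

Say there is an *$i$-step for $W$* from $x$ to $y$ if $y\in W$ and some $E\in\mathcal E_i$ with $\mathrm{Yes}_i(W|E)$ contains both points. Then $\mathbf I_{i@W}$ is the box operator of this relation. Unfolding the definition, $x\notin\mathbf G_W(P)$ iff a finite, possibly empty, path of steps for $W$ leads from $x$ to a point outside $\mathbf E_W(P)$. Equivalently, $\mathbf G_W(P)$ is the largest $X$ with $X\subseteq\mathbf E_W(P)\cap\mathbf E_W(X)$.

## 5 Syntax

The language $\mathcal L$ is built from propositional letters using the Boolean connectives and

$$\mathbb R_i\varphi,\quad \mathbb I_{i@\varphi}\psi,\quad \mathbb B_{i@\varphi}\psi,\quad \mathbb S_i\varphi,\quad \mathbb G_\varphi\psi,\quad \mathbb C\varphi.$$

A *model* is a frame with a valuation, and each modality is interpreted by the corresponding operator. Unless a profile is specified, 'valid' and 'satisfiable' refer to all frames.

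**Theorem 5.0:** The proof system in Section 5 of Namachivayam 2026 is neither sound nor complete.

$\underline{\text{Proof}}$

Its axiom $\mathbf{Ax}_{\mathsf R}$ is $\mathbb R_i\varphi\leftrightarrow\mathbb R_i\mathbb R_i\varphi$. Take $\Omega=\{1,2,3\}$ and $n_i=1$, and let $\mathcal E_i$ consist of the singletons, $\{1,2\}$ and $\{2,3\}$. The topology is discrete, so $\mathrm{Yes}_i(W|E)$ holds iff $W$ meets $E$. Thus $\mathbf R_i(\{1\})=\{1,2\}$, whereas $\mathbf R_i(\{1,2\})=\Omega$. The argument given for this axiom misses the case of a non-empty proper clopen subset of the evidence.

For incompleteness, $\neg\mathbb R_i\bot$ is valid by Lemma 3.0. Read $\mathbb R_i\varphi$ as $\top$, and read $\mathbb S_i\varphi$ and $\mathbb C\varphi$ as $\varphi$. Read each of the three binary modalities, applied to $\varphi,\psi$, as $\varphi\to\psi$. Every axiom of that system becomes a tautology and every rule preserves tautologies, but $\neg\mathbb R_i\bot$ becomes false. $\square$

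We now define $\mathcal L^+$. An *evidence condition* $\alpha$ is a Boolean combination of expressions $\mathbb K\varphi$, where $\varphi\in\mathcal L^+$. A piece of evidence satisfies $\mathbb K\varphi$ if $\varphi$ holds throughout it. The new formula $\langle i\rangle\alpha$ holds at $w$ if some $E\in\mathcal E_i$ containing $w$ satisfies $\alpha$.

Write $[i]\alpha$ for $\neg\langle i\rangle\neg\alpha$. Write $\Box_i\varphi$ for $\langle i\rangle\mathbb K\varphi$, which expresses interior in $\mathcal T_i$. Given a profile, put

$$\delta^i_0(\varphi)=\top,\qquad\delta^i_{k+1}(\varphi)=\varphi\land\neg\Box_i\neg\delta^i_k(\neg\varphi),$$

$$Y_i(\varphi)=\bigvee_{k\le n_i}\big(\mathbb K\neg\delta^i_{k+1}(\neg\varphi)\land\neg\mathbb K\neg\delta^i_k(\varphi)\big).$$

By Lemma 3.0, $Y_i$ expresses $\mathrm{Yes}_i$.

The system $\mathsf H_{\vec n}$ consists of classical propositional logic and the following four groups.

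*Evidence.*

- **E1:** $[i]\alpha$, for $\alpha$ a propositional tautology
- **E2:** $[i](\alpha\to\beta)\to(\langle i\rangle\alpha\to\langle i\rangle\beta)$
- **E3:** $[i]\big(\mathbb K(\varphi\to\psi)\to(\mathbb K\varphi\to\mathbb K\psi)\big)$, with the rule: from $\varphi$ infer $[i]\mathbb K\varphi$
- **E4:** $\Box_i\varphi\to\varphi$
- **E5:** $[i](\alpha\to\mathbb K\langle i\rangle\alpha)$
- **E6:** $\Box_i\top$ and $(\Box_i\varphi\land\Box_i\psi)\to\Box_i(\varphi\land\psi)$

*Reasons.*

- **DR:** $\mathbb R_i\varphi\leftrightarrow\langle i\rangle Y_i(\varphi)$
- **DI:** $\mathbb I_{i@\varphi}\psi\leftrightarrow[i]\big(Y_i(\varphi)\to\mathbb K(\varphi\to\psi)\big)$
- **B1:** $\mathbb B_{i@\varphi}\psi\leftrightarrow(\mathbb R_i\varphi\land\mathbb I_{i@\varphi}\psi)$

*Inductive knowledge.* Each $\mathbb S_i$ obeys the axioms and necessitation rule of S4. In addition:

- **DS** (if $n_i=0$): $\mathbb S_i\varphi\leftrightarrow\Box_i\varphi$
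- **SE** (if $n_i>0$): $\langle i\rangle\alpha\to\mathbb S_i\langle i\rangle\alpha$ and $\neg\langle i\rangle\alpha\to\mathbb S_i\neg\langle i\rangle\alpha$

*Fixed points.* These, like B1, are Namachivayam's.

- **G1:** $\mathbb G_\varphi\psi\to\mathbb B_{i@\varphi}\psi$
- **G2:** $\mathbb G_\varphi\psi\to\mathbb B_{i@\varphi}\mathbb G_\varphi\psi$
- **RG:** from $\zeta\to\bigwedge_i\mathbb B_{i@\varphi}\zeta$ and $\zeta\to\bigwedge_i\mathbb B_{i@\varphi}\psi$ infer $\zeta\to\mathbb G_\varphi\psi$
- **C1:** $\mathbb C\psi\to\psi$
- **C2:** $\mathbb C\psi\to\mathbb S_i\mathbb C\psi$
- **RC:** from $\zeta\to\bigwedge_i\mathbb S_i\zeta$ and $\zeta\to\psi$ infer $\zeta\to\mathbb C\psi$

## 6 Soundness & Completeness

On a finite frame with $n_i>0$, the topology $\mathcal T_{\mathbf S_i}$ is just the partition into clusters. Infinite frames allow more, so we work with finite descriptions of them.

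A *sketch* is a finite model together with a preorder $\sqsubseteq_i$ for each agent. If $n_i=0$, this preorder must equal $\le_i$. If $n_i>0$, it may relate only points in the same $\le_i$-cluster. In a sketch we interpret $\mathbb S_i$ as the box of $\sqsubseteq_i$, and $\mathbb C$ as the box of the transitive closure of $\bigcup_i\sqsubseteq_i$. The other clauses are unchanged.

**Lemma 6.0:** A formula satisfied in a sketch is satisfied in a countable model with the same profile.

$\underline{\text{Proof}}$

We use a tree labelling in the tradition of McKinsey & Tarski 1944. Let $X$ be the sketch and fix $i$. Let $Z$ be the set of non-empty finite sequences of natural numbers. Choose $g:Z\to X$ so that:

- the one-term sequences take every value infinitely often;
- the children $u0,u1,\dots$ of $u$ take exactly the values $x\sqsupseteq_i g(u)$, each infinitely often.

If $n_i=0$, take the sets $g^{-1}(E)$, for $E\in\mathcal E_i$, as evidence on $Z$.

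If $n_i>0$, use the Kleene–Brouwer linear order: $v\prec u$ if $v$ properly extends $u$ or is smaller at their first difference. Put $U_v=\{u:v\prec u\}$ and take the sets $g^{-1}(E)\cap U_v$ as evidence. They form a basis, since $u\in U_{u0}$ and the sets $U_v$ are nested. Each $U_v$ contains almost all one-term sequences, so $g$ maps $g^{-1}(E)\cap U_v$ onto $E$. In both cases we obtain:

> $(*)$ The images of the pieces of evidence containing $u$ are exactly the pieces of evidence containing $g(u)$.

We claim that $g^{-1}$ commutes with $\mathbf S_i$. For $n_i=0$ this follows from $(*)$. For $n_i>0$, consider the $2$-open set

$$N_k(u)=U_{uk}\setminus U_u.$$

It consists of $u$ and the subtrees rooted at $uj$ for $j>k$. Its image is $\{x:g(u)\sqsubseteq_i x\}$, which lies in the cluster of $g(u)$.

Suppose $u\in O\setminus O'$ with $O,O'$ open. Every $v\prec u$ satisfies $v\preceq uk$ for some $k$, so $N_k(u)\subseteq O$ for large $k$. Any evidence containing a point of $N_k(u)$ also contains $u$, so $N_k(u)$ misses $O'$. Thus the $N_k(u)$ form a neighbourhood base at $u$ in $\mathcal T_{\mathbf S_i}$, which proves the claim.

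Every fibre of $g$ is countably infinite. We may therefore transport each agent's basis to the single set $X\times\mathbb N$ so that every $g$ becomes the projection $f$. Pull the valuation back along $f$.

By $(*)$, $f^{-1}$ commutes with each $\langle i\rangle$. By Lemma 3.0 it then commutes with $\mathbf R_i$, $\mathbf I_i$ and $\mathbf B_i$, and hence with $\mathbf G$. Finally, $f$ is continuous and open from each $\mathcal T_{\mathbf S_i}$ to the topology of $\sqsubseteq_i$-upward closed sets. It is therefore continuous and open between the intersections of these topologies, so $f^{-1}$ commutes with $\mathbf C$. $\square$

Let $\mathrm{Cl}(\varphi)$ be the least set containing $\varphi$ which is closed under subformulas, including those under $\mathbb K$, and which contains:

- with $\mathbb C\psi$, every $\mathbb S_i\mathbb C\psi$;
- with $\mathbb G_\chi\psi$, every $\mathbb B_{i@\chi}\psi$ and $\mathbb B_{i@\chi}\mathbb G_\chi\psi$;
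- with $\mathbb B_{i@\chi}\psi$, both $\mathbb R_i\chi$ and $\mathbb I_{i@\chi}\psi$;
- with $\mathbb I_{i@\chi}\psi$, both its negation and $\chi\to\psi$.

This set has $O(|\varphi|)$ members.

**Theorem 6.0:** For $\varphi\in\mathcal L^+$ and a profile $\vec n$, the following are equivalent:

1. $\varphi$ is consistent in $\mathsf H_{\vec n}$.
2. $\varphi$ is satisfied in a sketch with profile $\vec n$.
3. $\varphi$ is satisfied in a model with profile $\vec n$.

In particular, $\mathsf H_{\vec n}$ is sound and complete for that profile.

$\underline{\text{Proof}}$

Lemma 6.0 shows that 2 implies 3. That 3 implies 1 is soundness. Axioms E1–E5 hold by the meaning of $\langle i\rangle$ and $\mathbb K$, and E6 holds for every basis. DR and DI hold by Lemma 3.0. SE holds because $\langle i\rangle\alpha$ defines an open set, and both open and closed sets are $2$-open. The remaining principles follow from Section 4.

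We show that 1 implies 2.

*Canonical evidence.* Let $\Gamma,\Gamma'$ range over maximal consistent sets. An *$i$-state* $\Delta$ is a maximal propositionally consistent set of evidence conditions containing every $\alpha$ with $\vdash[i]\alpha$. Write $\Gamma\lhd\Delta$ if $\langle i\rangle\alpha\in\Gamma$ for all $\alpha\in\Delta$. Then:

(a) $\langle i\rangle\alpha\in\Gamma$ iff $\alpha\in\Delta$ for some $i$-state with $\Gamma\lhd\Delta$.

(b) $\mathbb K\psi\in\Delta$ iff $\psi\in\Gamma$ for all $\Gamma\lhd\Delta$.

E1 and E2 make $[i]$ normal, so (a) is the usual existence lemma. The forward direction of (b) is E4. If $\mathbb K\psi\notin\Delta$, then E3 lets us extend $\{\chi:\mathbb K\chi\in\Delta\}\cup\{\neg\psi\}$ to some $\Gamma$, and E5 gives $\Gamma\lhd\Delta$.

*The sketch.* Enlarge $\mathrm{Cl}(\varphi)$ by the right-hand sides of DR, DI and DS for its members, together with their subformulas. Then add $\Box_i\psi$ for every $i$ and every $\psi$ collected so far. Call the resulting finite set $\Sigma$.

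Let $X$ consist of the sets $\Gamma\cap\Sigma$, with the evident valuation. Write $x\le_i y$ if every formula $\langle i\rangle\alpha$ in $x$ is in $y$. For an $i$-state $\Delta$, let $E_\Delta$ be the $\le_i$-upward closure of $\{\Gamma\cap\Sigma:\Gamma\lhd\Delta\}$. Let $\mathcal E_i$ consist of the non-empty $E_\Delta$.

Take $x=\Gamma\cap\Sigma$, and let $\psi$ be the conjunction of its members of the form $\langle i\rangle\alpha$. By E2 and E5, $\vdash\langle i\rangle\alpha\to\Box_i\langle i\rangle\alpha$, so E6 gives $\Box_i\psi\in\Gamma$. By (a) and (b), some $E_\Delta$ equals $\{y:x\le_i y\}$. Hence $\mathcal E_i$ is a basis whose order is $\le_i$. We also obtain:

(c) If $\mathbb K\psi$ occurs in $\Sigma$, then $\mathbb K\psi\in\Delta$ iff $\psi$ belongs to every member of $E_\Delta$.

(d) For $\langle i\rangle\alpha\in\Sigma$, we have $\langle i\rangle\alpha\in x$ iff $\alpha\in\Delta$ for some $\Delta$ with $x\in E_\Delta$.

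For the forward direction of (c), note that $\Box_i\psi\in\Sigma$ belongs to each $\Gamma\lhd\Delta$ and persists upward. The rest follows from (a) and (b).

If $n_i=0$, let $\sqsubseteq_i$ be $\le_i$. If $n_i>0$, put $x\sqsubseteq_i y$ when $x,y$ share a cluster and every $\mathbb S_i\psi$ in $x$ is in $y$. By DS, or by SE and S4:

(e) If $\{\psi:\mathbb S_i\psi\in\Gamma\}\subseteq\Gamma'$, then $\Gamma\cap\Sigma\sqsubseteq_i\Gamma'\cap\Sigma$.

*Truth lemma.* Call a member of $\Sigma$ *faithful* if it is true at exactly the points to which it belongs. We show that each connective preserves faithfulness.

The Boolean cases are immediate, and $\langle i\rangle$ follows from (c) and (d). The equivalences DR, DI, B1 and DS are derivable and true in the sketch. They therefore handle $\mathbb R_i$, $\mathbb I_i$ and $\mathbb B_i$, and also $\mathbb S_i$ when $n_i=0$. When $n_i>0$, use the definition of $\sqsubseteq_i$, the usual existence lemma for $\mathbb S_i$, and (e).

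For the fixed points we follow Kozen & Parikh 1981. Given such a formula $\eta$, let $\zeta$ be the disjunction of the complete $\Sigma$-descriptions of the points where $\eta$ is true.

Let $\eta=\mathbb C\psi$. By C2, membership of $\eta$ persists along every $\sqsubseteq_i$, so by C1 membership implies truth. Conversely, $\vdash\zeta\to\psi$, and (e) gives $\vdash\zeta\to\mathbb S_i\zeta$. Thus RC gives $\vdash\zeta\to\eta$, and truth implies membership.

Let $\eta=\mathbb G_\chi\psi$. Since $\chi$ is faithful, $\mathrm{Yes}_i(\chi|E_\Delta)$ holds iff $Y_i(\chi)\in\Delta$. Suppose $\eta\in x\in E_\Delta$ and $Y_i(\chi)\in\Delta$. By G2, B1, DI and (d), we have $\mathbb K(\chi\to\eta)\in\Delta$. So by (c), membership of $\eta$ persists along steps for $\chi$. By G1, membership implies truth.

Conversely, $\mathbb B_{i@\chi}\psi$ is faithful, so $\vdash\zeta\to\mathbb B_{i@\chi}\psi$ and $\vdash\zeta\to\mathbb R_i\chi$. Suppose $\zeta\in\Gamma$ but $\mathbb I_{i@\chi}\zeta\notin\Gamma$. Then DI, (a) and (b) provide $\Delta$ and $\Gamma'$ with

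$$\Gamma,\Gamma'\lhd\Delta,\qquad Y_i(\chi)\in\Delta,\qquad \chi\land\neg\zeta\in\Gamma'.$$

This is a step for $\chi$ from a point where $\eta$ is true to one where it is false, which is impossible. Hence $\vdash\zeta\to\mathbb B_{i@\chi}\zeta$, and RG gives $\vdash\zeta\to\eta$.

A consistent $\varphi$ belongs to some point of $X$, and is therefore true there. $\square$

## 7 Bounding the Tolerances

Fix $\varphi\in\mathcal L^+$, and put $\Sigma=\mathrm{Cl}(\varphi)$ and $s=|\Sigma|$. We first separate the agents and then shrink each agent's tolerance.

An *eventuality* is a member of $\Sigma$ of the form $\mathbb C\psi$ or $\mathbb G_\chi\psi$. A *plan* is a finite set $T$ of *colours* with the following data.

- Each colour $t$ has a *type*, which is a subset of $\Sigma$. We write $\chi\in t$ for membership in it. Types respect the Boolean connectives and the instances of B1, G1, G2, C1 and C2 over $\Sigma$. Some type contains $\varphi$.
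- For each eventuality $\eta\notin t$ there is a natural number $d_\eta(t)<|T|$. It is zero exactly when $t$ is *terminal* for $\eta$. For $\eta=\mathbb C\psi$, this means that $t$ omits $\psi$. For $\eta=\mathbb G_\chi\psi$, it means that $t$ omits some $\mathbb B_{j@\chi}\psi$.
- If $d_\eta(t)>0$, one agent is designated the *$\eta$-mover* of $t$.

In a coloured space we identify $\chi\in\Sigma$ with the set of points whose colours contain it. The *signature* of a piece of evidence $E$ is the pair

$$\big(\{\chi\in\Sigma:E\subseteq\chi\},\ \{\chi\in\Sigma:\mathrm{Yes}(\chi|E)\}\big).$$

There are at most $4^s$ signatures. Let $E_\sigma$ be the union of an agent's evidence with signature $\sigma$. In a finite space it again has signature $\sigma$, by Lemma 3.1(4).

An *$i$-demand* is a member of $\Sigma$ of the form $\mathbb R_i\chi$, $\neg\mathbb I_{i@\chi}\psi$ or $\langle i\rangle\alpha$. Each says that the world lies in a piece of $i$'s evidence whose signature is of a certain kind. We say that such signatures *answer* the demand.

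An *$i$-implementation* of a plan is a finite set coloured onto $T$, with a basis, a tolerance and a preorder $\sqsubseteq$ as in a sketch, such that:

- **(P1)** A point belongs to an $i$-demand iff it lies in evidence whose signature answers that demand.
- **(P2)** A point belongs to $\mathbb S_i\psi\in\Sigma$ iff all its $\sqsubseteq$-successors belong to $\psi$.
- **(P3)** Suppose $i$ is the $\eta$-mover of $t$, with $\eta=\mathbb G_\chi\psi$. Then every point of colour $t$ has a step for $\chi$ to a point whose colour omits $\eta$ and has smaller $d_\eta$.
- **(P4)** Suppose $i$ is the $\eta$-mover of $t$, with $\eta=\mathbb C\psi$. Then every point of colour $t$ has a $\sqsubseteq$-successor whose colour omits $\eta$ and does not have $\eta$-mover $i$. For at least one *distinguished* point of colour $t$, this successor can also be chosen with smaller $d_\eta$.

**Lemma 7.0:** If a plan has an $i$-implementation with tolerance $n_i$ for every $i$, then $\varphi$ is satisfiable with profile $\vec n$. Conversely, if $\varphi$ is satisfiable with profile $\vec n$, there is such a plan with $2^{O(s^2)}$ colours.

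$\underline{\text{Proof}}$

Given the implementations, form the set of tuples $(y_i)_{i\in N}$ whose coordinates all have the same colour. Pull agent $i$'s basis and preorder back along the $i$-th projection. This projection is onto, so it preserves signatures. Reading the valuation from the colours gives a sketch. We check by induction that truth agrees with the types.

By (P1), (P2) and B1, only eventualities need attention. Membership in $\eta$ persists along the relevant steps by C2 or G2, and excludes terminal colours by C1 or G1. So membership implies truth.

Suppose a tuple's colour omits $\eta$. If $\eta$ is a $\mathbb G$-formula, repeated use of (P3) leads to a terminal colour. If $\eta$ is a $\mathbb C$-formula and the colour is not terminal, use (P4) in the mover's coordinate. The new colour is terminal or has a different mover $j$. In the second case, the step leaves coordinate $j$ unconstrained apart from its colour, so we choose a distinguished point there. From then on, each step can lower $d_\eta$ and again leave the next mover at a distinguished point. We thus reach a terminal colour, so $\eta$ is false. Lemma 6.0 now supplies a model.

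For the converse, take a sketch satisfying $\varphi$ and label each point by the members of $\Sigma$ true there. Add all the sets $E_\sigma$ to each agent's basis. The order and the signatures available at each point do not change, so (P1) and (P2) hold.

For each point omitting an eventuality $\eta$, choose a shortest path of the relevant steps to a terminal point. Every point on it omits $\eta$, because membership persists along steps. If the path is non-empty, let the mover be the agent making its first step.

For a $\mathbb G$-formula, we may assume that every step uses some $E_\sigma$. A shortest path cannot use the same agent's $E_\sigma$ twice, so its length is at most $|N|4^s$.

Let a point's colour record its label, its movers, and these lengths for the $\mathbb G$-formulas. There are $2^{O(s^2)}$ colours. Let $d_\eta(t)$ be the least path length among points of colour $t$, renumbered in order so that it is below $|T|$. Then (P3) holds.

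For a $\mathbb C$-formula, suppose a shortest path begins with an $i$-step. The next point cannot have mover $i$, since transitivity would give a shorter path. This proves the first part of (P4). A point attaining the least length for its colour serves as the distinguished point. $\square$

We use the following theorem of Papadimitriou 1981. If a system of linear equations with integer coefficients is solvable in $\mathbb N$, then it has a solution whose binary length is polynomial in that of the system. Slack variables extend this to inequalities.

**Lemma 7.1:** Suppose a plan with $2^{O(s^2)}$ colours has an $i$-implementation. Then it has one with tolerance at most $2^{2^{O(s^2)}}$. Moreover, the existence of an $i$-implementation can be checked nondeterministically in time $2^{O(s^2)}$.

$\underline{\text{Proof}}$

Let $Y$ be the given implementation and $n$ its tolerance. We rebuild $Y$ as a forest which is small except for some unbranching stretches, and then shorten those stretches.

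*Outlooks.* Let $\mathcal A$ consist of the following sets of colours:

- for each $\chi\in\Sigma$, the colours omitting $\chi$;
- for each $\mathbb C$-eventuality $\eta$, the colours which omit $\eta$ and do not have $\eta$-mover $i$.

The *outlook* $O(y)$ consists of the sets $A\in\mathcal A$ met by the colours in ${\uparrow}y$, together with the formulas $\chi\in\Sigma$ with $r_\chi(y)>n$. It has at most $3s$ members and can only shrink along a chain. By Lemma 3.1(2), the signature of ${\uparrow}y$ is determined by the outlook and colour of $y$.

*The forest.* To a chain $y_0\le\dots\le y_k$ we assign a tree whose nodes $v$ have *origins* $o(v)\in Y$. Begin with a path whose origins are $y_0,\dots,y_k$.

Whenever $y_j$ is the last member of the chain with its outlook, choose a maximal $y^*\ge y_j$ with the same outlook. Give the $j$-th node an extra child with origin $y^*$, called a *star*. Above the star, recursively attach the trees of the following chains:

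- for each $A\in O(y^*)$ not met by the cluster of $y^*$, a one-point chain above $y^*$ with colour in $A$;
- for each $\chi\in O(y^*)$ not splitting that cluster, a chain $z_0,\dots,z_n$ such that $y^*,z_0,\dots,z_n$ alternates for $\chi$.

These chains start outside the cluster of $y^*$, so their outlooks are strictly smaller. The recursion therefore has depth at most $3s+1$.

Our forest consists of the trees of the following chains:

- for each signature $\sigma$ occurring in $Y$ and each colour in $E_\sigma$, a one-point chain of that colour in $E_\sigma$;
- for each such $\sigma$ and each $\chi\in\Sigma$, alternating chains in $E_\sigma$ starting inside and outside $\chi$, with $\min(\mathrm{in}(\chi,E_\sigma),n+2)$ and $\min(\mathrm{out}(\chi,E_\sigma),n+2)$ points respectively (empty chains are omitted);
- for each instance of (P4), a two-point chain consisting of a distinguished point and its chosen successor.

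*Mark* every star. On each path, also mark the last node for each outlook and the first node for each pair of colour and outlook, these being read from the origins. Each path has $O(s|T|)$ marked nodes and has $O(s^2)$ paths attached to its stars. So the total number $M$ of marked nodes is $2^{O(s^2)}$.

The *block* of a marked node is the set of colours in the cluster of its origin. An unmarked node copies the block of the first node on its path whose origin has the same colour and outlook. In either case, the block of $v$ contains the colour of $o(v)$, and it comes from a cluster with outlook $O(o(v))$.

The points of the new space are the pairs $(v,t)$ with $t$ in the block of $v$, and $(v,t)$ has colour $t$. Its evidence consists of:

- the sets ${\uparrow}v$ of all points at or above a node $v$;
- the sets $F_\sigma=\bigcup\{{\uparrow}v:v\text{ is marked and }o(v)\in E_\sigma\}$.

Its clusters are thus the blocks. If $n=0$, let $\sqsubseteq$ be $\le$. If $n>0$, put $(v,t)\sqsubseteq(v,t')$ when every $\mathbb S_i\psi$ in $t$ is in $t'$.

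*Each node $v$ has outlook $O(o(v))$.* Origins increase along branches, so the blocks at or above $v$ meet only those members of $\mathcal A$ which are in $O(o(v))$. If $\chi\notin O(o(v))$, none of these blocks is split by $\chi$, and each agrees with its origin on $\chi$. Chains then project to chains of origins, and $r_\chi(v)\le n$. Conversely, $v$ lies at or below a star whose origin has the same outlook. That star's block and attached chains witness every member of the outlook.

*Each $F_\sigma$ has signature $\sigma$.* It contains every colour in $E_\sigma$, and all its nodes have origins in $E_\sigma$. By the preceding paragraph, it contains a point omitting $\chi$ only if $E_\sigma$ does. So the first components of the signatures agree.

If some point of $E_\sigma$ has $\chi$-rank above $n$, the selected chains show that $\mathrm{out}>n$ for both sets. Otherwise, projection and the selected chains show that the two sets have the same $\mathrm{in}$ and the same $\mathrm{out}$. By Lemma 3.1(1), the second components agree too.

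*The forest is an implementation.* We use only the following facts.

1. Each marked node has the outlook of its origin and the block of its origin's cluster.
2. Each unmarked node has the same block and outlook as a marked ancestor.
3. Each $F_\sigma$ has signature $\sigma$ and contains all colours of $E_\sigma$.

By these facts, every signature in the forest occurs in $Y$. A signature of $Y$ which answers a demand has that demand in its first component. This gives the 'if' direction of (P1).

Now consider $(v,t)$. By 1 and 2, there are a marked node $u\le v$ and a point $y$ of colour $t$ in the cluster of $o(u)$. If $y$ lies in evidence with signature $\sigma$, then $(v,t)\in F_\sigma$. With 3, this gives the rest of (P1), and also (P3).

If $n>0$, the witnesses for (P2) and (P4) lie in the cluster of $y$, so their colours occur in the block. They remain $\sqsubseteq$-successors, since $\mathbb S_i$-formulas persist along $\sqsubseteq$ in $Y$. The universal direction of (P2) holds by the definition of $\sqsubseteq$. If $n=0$, then (P2) and the first part of (P4) depend only on outlooks. In both cases, the two-point chains supply distinguished points.

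*Shortening.* A *run* is a maximal stretch of unmarked nodes on a path. It has no branching and lies between two marked nodes with the same outlook. Read its blocks, including those two ends, as a word. Introduce a positive integer unknown for the number of occurrences of each adjacent pair of blocks that occurs in this word. Introduce one further unknown for the tolerance.

As in the usual proofs of Parikh's theorem, impose the flow equations. These say that each block is entered as often as it is left, apart from the corrections at the two ends. By Euler's theorem, any positive solution describes a word with the same ends and the same set of adjacent pairs.

If $\chi$ splits a block at or above a marked node $v$, then $r_\chi(v)=\infty$ for every solution. Otherwise $r_\chi(v)$ is the maximum, over the leaves above $v$, of the number of switches along the branch to that leaf. Each of these numbers is an affine form $f$ in the unknowns. List all these forms $f$, all the forms $f+1$, the constant $0$, and the tolerance. Require every pair on the list to compare, by $<$, $=$ or $>$, as it does in the present forest.

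This system is solvable and has size polynomial in $M$ and $s$. So it has a solution bounded by $2^{2^{O(s^2)}}$. Replace the runs and the tolerance accordingly, keeping the marked generators of each $F_\sigma$.

The comparisons preserve whether the tolerance is zero, and they preserve the outlook of every marked node. By Lemma 3.1(1) and (2), they also preserve the signature of each $F_\sigma$. A node in a new run lies between two nodes with equal outlooks, so it shares their outlook. Its block is the first member of an adjacent pair, so it occurred at the lower end or within the old run. Thus facts 1–3 still hold, and we have an implementation with the required tolerance.

*Verification.* Guess the marked forest, its blocks, the generators of each $F_\sigma$, and, in binary, the pair counts and the tolerance. Check the flow and connectivity conditions of Euler's theorem. Compute the ranks and outlooks of the marked nodes. Check that the ends of each run have the same outlook, and that its blocks occur at marked ancestors with that outlook.

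These checks determine all signatures. They also reduce (P1)–(P4) to conditions on marked nodes, provided we use the sets $F_\sigma$ as witnesses in (P1) and (P3). Everything takes time polynomial in the length of the guess. $\square$

**Theorem 7.0:** Satisfiability for $\mathcal L^+$ is in NEXPTIME. There is a constant $c$, depending only on $N$, such that every satisfiable $\varphi$ has a countable model with all tolerances at most $t(\varphi)=2^{2^{c|\varphi|^2}}$.

$\underline{\text{Proof}}$

Guess a plan as in Lemma 7.0 and apply Lemma 7.1 to each agent. The model obtained through Lemma 6.0 is countable. $\square$

Let $\mathsf H$ be the calculus which concludes $\varphi$ from derivations of $\varphi$ in the finitely many systems $\mathsf H_{\vec n}$ with $\max_i n_i\le t(\neg\varphi)$.

**Corollary 7.0:** $\mathsf H$ is sound and complete for the class of all frames.

$\underline{\text{Proof}}$

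Apply Theorem 7.0 to $\neg\varphi$, and then Theorem 6.0. $\square$

## 8 Limits of Axiomatization

In this section $N$ contains at least two agents, called $1$ and $2$. All formulas belong to $\mathcal L$. We first show that a short formula can measure a tolerance modulo a large number.

**Lemma 8.0:** For $\ell\ge1$ and $d\ge0$ there is a formula $\gamma_{\ell,d}$, constructible in time polynomial in $\ell+d$, which uses only agent 1's modalities $\mathbb R_1$ and $\mathbb I_1$ and has the following properties. Let $m$ be a number with exactly $\ell$ binary digits.

1. If $\gamma_{\ell,d}$ holds at a world where the letters $m_0,\dots,m_{\ell-1}$ spell $m$, then $n_1=2(d+h)$ for a positive multiple $h$ of $m$.
2. For every such value of $n_1$, the formula is satisfied in a finite model in which those letters spell $m$ everywhere.

$\underline{\text{Proof}}$

By Theorem 6.0, we may work in a sketch for part 1. Write $n$, $\mathbb R$ and $\mathbb I$ for $n_1$, $\mathbb R_1$ and $\mathbb I_{1@\top}$. Note that $\mathbb R\chi$ defines an upward closed set, and that $\mathbb I\chi$ at $w$ implies $\chi$ throughout ${\uparrow}w$. Using a fresh letter $c$, put

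$$\mathrm{Low}(\chi)=(\chi\land\mathbb R\chi)\lor(\neg\chi\land\mathbb R\neg\chi),\qquad\Diamond\chi=\neg\mathbb R\neg(\chi\land c).$$

By Lemma 3.1, $\mathrm{Low}(\chi)$ says that $r_\chi\le n$. Also, $\Diamond\chi$ at $w$ implies that ${\uparrow}w$ meets $\chi$.

Call the points satisfying a letter $a$ *active*, and divide them into three kinds:

$$a_1=a\land\neg\mathbb Rp_1\land\neg\mathbb Rp_2,\qquad a_2=a\land\mathbb Rp_1\land\neg\mathbb Rp_2,\qquad a_3=a\land\mathbb Rp_2.$$

The *data letters* are $x_j,y_j,z_j,u_j$ for $j<\ell$. Treat truth values as $0$ and $1$, and take propositional formulas of polynomial length expressing:

- $\beta_1$: $x_{j+1}=y_j+z_j$ for $j<\ell-1$, and $\sum_jm_ju_j=1$;
- $\beta_2$: $x_j=y_j=z_j=u_j$ for $j<\ell$.

Write $\oplus$ for exclusive disjunction, that is, negated $\leftrightarrow$. For $k=1,2$ and each data letter $e$, define

$$\begin{aligned}
W_k&=a_k\oplus\mathbb Rq_0\oplus\dots\oplus\mathbb Rq_{2d},&
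\mathrm{start}_k&=\neg a\land\Diamond a_k\land\neg\mathrm{Low}(W_k),\\
V_e^+&=(a_1\land e)\lor(a_2\land\neg e)\lor a_3,&
V_e^-&=(a_1\land\neg e)\lor(a_2\land e)\lor a_3.
\end{aligned}$$

Put $\tau_0=\neg a$ and $\tau_{j+1}=\neg a\land\Diamond(a_3\land\Diamond\tau_j)$. Then $\gamma_{\ell,d}$ is

$$\begin{aligned}
&\mathrm{start}_1\land\bigwedge_j(\mathbb Im_j\lor\mathbb I\neg m_j)\land\bigwedge_e\big(\mathrm{Low}(V_e^+)\land\mathrm{Low}(V_e^-)\big)\\
&\quad\land\ \mathbb I\big(a_1\to(\beta_1\land\Diamond\mathrm{start}_2)\big)\land\mathbb I\big(a_2\to(\beta_2\land\Diamond\tau_d)\big).
\end{aligned}$$

Suppose it holds at $w$, and put $h=\max(1,\lceil n/2\rceil-d)$. From a point satisfying $\mathrm{start}_k$, some chain switches $W_k$ at least $n+1$ times. Each $\mathbb Rq_j$ switches at most once, so $a_k$ switches at least $n-2d$ times. Hence some chain from that point visits $a_k$ on $h$ separate occasions, where we use $\Diamond a_k$ if $h=1$. A point between two $a_k$-points agrees with them on $\mathbb Rp_1$ and $\mathbb Rp_2$. So the points separating the visits are inactive.

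The last two conjuncts let us concatenate these chains. We obtain a chain from $w$ which alternates between inactive and active points, and which begins and ends with inactive ones. Its active points are $h$ of kind $a_1$, then $h$ of kind $a_2$, then $d$ of kind $a_3$.

Let $e_k$ count its $a_k$-points satisfying $e$. The formulas $V_e^\pm$ switch

$$2\big(h+d\pm(e_1-e_2)\big)$$

times along this chain. Both numbers are at most $n$, and $n\le2(h+d)$. Therefore $n=2(h+d)$ and $e_1=e_2$. Call this common count $|e|$.

Now $\beta_2$ gives $|x_j|=|y_j|=|z_j|=|u_j|$. Then $\beta_1$ gives $|x_{j+1}|=2|x_j|$ and

$$h=\sum_jm_j|u_j|=m|x_0|.$$

This proves part 1.

For part 2, let $h=mb$. Take a linear sequence of levels with the pattern just described, followed by $2d+1$ more inactive levels. Make each level a two-point cluster with $c$ true at exactly one point, and make all other letters constant on levels. Take the sets ${\uparrow}w$ as evidence.

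Make $p_1$ true from the first $a_2$-level onward, and $p_2$ from the first $a_3$-level onward if there is one. Let $q_0,\dots,q_{2d}$ become true one at a time on the final levels. These sets are upward closed, and $\mathbf R_1$ fixes each of them. If $\chi$ is constant on levels, then $\chi\land c$ splits every level in $\chi$. So $\Diamond\chi$ now holds at $w$ exactly when ${\uparrow}w$ meets $\chi$.

We have $2^jb\le h$ for $j<\ell$. On the $a_2$-levels, make $x_j,y_j,z_j,u_j$ true on the first $2^jb$ levels. On the $a_1$-levels, also give each of them $2^jb$ levels, as follows:

- $x_j$ and $y_j$ take the first $2^jb$ levels;
- for $j<\ell-1$, $z_j$ takes the next $2^jb$ levels;
- the $u_j$ with $m_j=1$ partition the $h$ levels;
- the remaining letters are placed arbitrarily.

Then $\beta_1$ and $\beta_2$ hold where required. Each $V_e^\pm$ has rank $n$ at the bottom. Each $W_k$ has rank $n+1$ just before the first $a_k$-level. Hence $\gamma_{\ell,d}$ holds at the bottom. $\square$

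A *finite Hilbert system* is a finite set of rules, each with finitely many premises and applied under arbitrary uniform substitution. Axiom schemas are rules with no premises. Namachivayam's system has this form, once the tautologies are generated from a finite basis.

**Theorem 8.0:** No finite Hilbert system in $\mathcal L$ derives exactly the valid formulas of $\mathcal L$.

$\underline{\text{Proof}}$

Suppose one does. Discard any rule which has no instance with all premises valid, since it is never used.

*Reducing rules to formulas.* Put $\mathbb A\chi=\mathbb G_\top\chi$. Connect two worlds when some agent has evidence containing both. Then $\mathbb A\chi$ says that $\chi$ holds throughout the present connected component. Components are open in every $\mathcal T_i$, and by Section 4 truth in a component depends only on the valuation there.

Consider a rule whose premises have conjunction $\pi$ and whose conclusion is $\kappa$. Let $\tau$ be a substitution making $\pi$ valid. We use the standard projective unifier (see Dzik 2011):

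$$\rho(p)=(\mathbb A\pi\land p)\lor(\neg\mathbb A\pi\land\tau(p)).$$

On components satisfying $\mathbb A\pi$, it acts as the identity. On the others it acts as $\tau$. So $\rho(\pi)$ is valid. The premises of this instance are then derivable, and hence $\rho(\kappa)$ is derivable and valid. It follows that $\mathbb A\pi\to\kappa$ is valid. Let $\theta$ be the conjunction of these finitely many valid implications.

*Hybrids.* An *$(n,n')$-hybrid* is a disjoint union $\Omega$ of two frames for agent 1, with tolerances $n$ and $n'$. Agent 1's operators are computed separately in the two pieces. Let $\mathbf U(P)$ be $\Omega$ if $P=\Omega$, and $\varnothing$ otherwise. For $j\ne1$, define

$$\mathbf R_j=\mathbf S_j=\mathbf C=\mathbf U,\qquad \mathbf I_{j@W}(P)=(\Omega\setminus\mathbf U(W))\cup\mathbf U(P),$$

$$\mathbf B_{j@W}(P)=\mathbf G_W(P)=\mathbf U(W\cap P).$$

When $n=n'$, these are the operators of a genuine frame, namely the one where each $j\ne1$ has basis $\{\Omega\}$ and tolerance $0$.

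Consider assignments of sets of worlds to the subformulas of $\theta$, in a frame for agent 1, which respect the Boolean connectives and agent 1's operators. The *type* of a world is the set of subformulas assigned to it. Let $\mathrm{Spec}(n)$ be the collection of sets of types realized by such assignments at tolerance $n$.

There are only finitely many possibilities for $\mathrm{Spec}(n)$. Choose $m$ larger than their number. Then there are $0\le d<d'<m$ such that $n=2(d+m)$ and $n'=2(d'+m)$ satisfy $\mathrm{Spec}(n)=\mathrm{Spec}(n')$.

Take any valuation in an $(n,n')$-hybrid. Replace its second piece by a piece with tolerance $n$ and an assignment realizing the same set of types. The clauses defined through $\mathbf U$ depend only on which types are realized, so they remain correct. We obtain a genuine model realizing the same types. Since $\theta$ is valid, every one of these types contains $\theta$.

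Thus $\theta$ is true everywhere in the hybrid under every valuation. Since $\mathbb A$ is interpreted there by $\mathbf U$, every rule preserves truth throughout the hybrid. So every derivable formula is true throughout it.

*The contradiction.* Let $m$ have $\ell$ digits, and substitute these digits as constants for the letters $m_j$. By Lemma 8.0(1), the formula

$$\mathbb A\neg\gamma_{\ell,d}\lor\mathbb A\neg\gamma_{\ell,d'}$$

is valid, because $n_1/2$ cannot be congruent to both $d$ and $d'$ modulo $m$. By Lemma 8.0(2), it is false in an $(n,n')$-hybrid. $\square$

For the lower bound we store a large object in the residues of one number modulo primes. This device is due to Grädel 1989, and Haase 2014 combines it with primality circuits as we do. We use three published results:

- Deciding 3-colourability of a graph on $\{0,1\}^k$ whose adjacency relation is given by a circuit is NEXPTIME-complete (Papadimitriou & Yannakakis 1986).
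- For all sufficiently large $x$, the interval $[x,x+x^{2/3}]$ contains a prime (Ingham 1937).
- Primality is decidable in polynomial time (Agrawal, Kayal & Saxena 2004).

**Theorem 8.1:** Validity is coNEXPTIME-complete for $\mathcal L$ and for $\mathcal L^+$. Moreover, there are satisfiable $\mathcal L$-formulas of length polynomial in $\ell$ all of whose models have $n_1\ge2^{\Omega(2^\ell)}$.

$\underline{\text{Proof}}$

Theorem 7.0 gives the upper bound. For hardness, take a succinct graph, padded with isolated vertices so that $k$ is large. Put $\ell=3k+3$. Let the *vertex* of an $\ell$-digit number be the $k$ digits following its leading digit. The numbers with a given vertex form an interval of length $2^{2k+2}$ below $2^{3k+3}$. By Ingham's theorem, each such interval contains a prime.

Put $L=2\ell$, and let the letters $b_1,\dots,b_L$ spell a pair $(m,m')$. Call the pair *critical* if both numbers are $\ell$-digit primes and their vertices are adjacent. A polynomial-size circuit recognizes critical pairs. Using a letter for each gate, let $\mathrm{Gate}$ say that the circuit is evaluated correctly, and let $o$ be its output letter. Write $\gamma_d$ and $\gamma'_d$ for $\gamma_{\ell,d}$ with the letters for $m$ and for $m'$ respectively as modulus.

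Using level letters $l_j$, put

$$\blacksquare_j\chi=\mathbb I_{2@\top}(l_j\to\chi),\qquad\blacklozenge_j\chi=\neg\blacksquare_j\neg\chi.$$

These are ordinary relational modalities. Let $\blacksquare_{[j,j']}$ abbreviate $\blacksquare_j\cdots\blacksquare_{j'}$, which is empty if $j>j'$. Following Ladner 1977, put

$$\mathrm{Tree}=\bigwedge_{j=1}^L\blacksquare_{[1,j-1]}\big(\blacklozenge_j\blacksquare_{[j+1,L+1]}b_j\land\blacklozenge_j\blacksquare_{[j+1,L+1]}\neg b_j\big).$$

For every assignment to the $b_j$, this forces a path of length $L$ to a point all of whose next-level successors carry that assignment. Let $\Theta$ be the conjunction of $\mathrm{Tree}$ with

$$\blacksquare_{[1,L]}\bigvee_{\substack{d,d'\in\{0,1,2\}\\d\ne d'}}\Big(\blacklozenge_{L+1}\big(\mathrm{Gate}\land(o\to\gamma_d)\big)\land\blacklozenge_{L+1}\big(\mathrm{Gate}\land(o\to\gamma'_{d'})\big)\Big).$$

Suppose $\Theta$ is satisfiable. By Lemma 8.0, for every critical pair the residues of $n_1/2$ modulo $m$ and $m'$ are distinct members of $\{0,1,2\}$. Choose one prime for each non-isolated vertex, and colour the vertex by the corresponding residue. This yields a proper 3-colouring.

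Conversely, take a proper 3-colouring. By the Chinese remainder theorem, choose an even $n_1\ge6$ such that, modulo each $\ell$-digit prime, $n_1/2$ is congruent to the colour of that prime's vertex.

Build a full binary tree of depth $L$, and give each node at depth $L$ two leaves. Make $l_j$ true exactly at depth $j$. At the leaves, let the $b_j$ record the branch and evaluate the gates correctly. For each critical pair, identify its two leaves with bottom points of separate models from Lemma 8.0(2), one for $m$ and one for $m'$.

Agent 1 has the evidence of these models, together with singletons at all other points. Every other agent has all singletons and the edges of the tree as evidence. Then $\Theta$ holds at the root. The construction of $\Theta$ takes polynomial time, so satisfiability is NEXPTIME-hard.

For the last assertion, take $L=\ell$, and let $b_1,\dots,b_\ell$ spell a single modulus with leading digit $b_1$. The same arguments show that

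$$\mathrm{Tree}\land\blacksquare_{[1,L]}\blacklozenge_{L+1}(b_1\to\gamma_{\ell,0})$$

is satisfiable exactly when $n_1/2$ is a positive multiple of every $\ell$-digit number. The least such multiple is $\mathrm{lcm}(1,\dots,2^\ell-1)$, which is $2^{\Omega(2^\ell)}$ by Chebyshev's estimate. $\square$

Theorem 6.0, Corollary 7.0, Theorem 8.0 and Theorem 8.1 together prove the Main Theorem.

## 9 Inductive Coordinated Attack

In Namachivayam's coordination problem, each agent either attests a proposition $P$ or defers judgement. After first attesting, agent $i$ may switch at most $n_i$ times. A protocol solves the problem if all agents converge to attesting on the same non-empty subset of $P$, called its *success set*. Theorems 7.0 and 7.1 of that paper show that a world belongs to some success set iff it belongs to $W\cap\mathbf G_W(P)$ for some $W$.

Those results concern one given frame. We can now reason about all frames meeting a description. For $\varphi,\psi\in\mathcal L$, say that $\varphi$ *permits coordination on* $\psi$ if, in some model, a world satisfying $\varphi$ belongs to the success set of a protocol for $\psi$.

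**Theorem 9.0:** Let $q$ be a letter occurring in neither $\varphi$ nor $\psi$. Then $\varphi$ does not permit coordination on $\psi$ iff

$$\vdash_{\mathsf H}\varphi\to\neg(q\land\mathbb G_q\psi).$$

If coordination is permitted, it is possible in a countable model with tolerances at most $2^{2^{O((|\varphi|+|\psi|)^2)}}$. For $|N|\ge2$, deciding whether it is permitted is NEXPTIME-complete.

$\underline{\text{Proof}}$

Since $q$ can denote any witness $W$, coordination is permitted iff $\varphi\land q\land\mathbb G_q\psi$ is satisfiable. Apply Theorem 7.0 and Corollary 7.0. For hardness, take $\psi=\top$. The protocol in which everyone always attests then succeeds at every world, so the question is whether $\varphi$ is satisfiable. Apply Theorem 8.1. $\square$

## 10 Future Directions & Conclusion

The logic of common inductive knowledge is decidable and has a complete calculus, in which Namachivayam's fixed-point principles survive unchanged. With two or more agents, the obstacle to a finite axiomatization in the original language is the arithmetic of an unspecified tolerance.

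Three questions remain. First, Theorem 8.0 compares different tolerances, so it does not decide whether the logic of a fixed positive profile is finitely axiomatizable in $\mathcal L$ itself. Second, our lower bounds use two agents, and we have not determined the complexity for one. Third, all our tolerances are finite. Ordinal tolerances would call for replacements for both the formulas $Y_i$ and the counting argument of Section 7.
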